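\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\by}{\mathbf{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}

\title{Extrapolating the marginal likelihood of an ODE model:\\ a worst-case barrier at half an order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The marginal likelihood of an ODE model can usually be computed only after discretization. Capistr\'an, Christen and Donnet proposed to recover the exact value, and with it exact Bayes factors, by extrapolating in the step size. We determine how coarse the steps may be. Consider analytic ODEs, an explicit Runge--Kutta solver of order $p$, and $n$ observations with Gaussian noise of known standard deviation $\sigma$. Given the marginal likelihoods at small step sizes $h_1<\dots<h_K$, worst-case recovery is governed by $I=\min_k \sqrt n\,h_k^p/(\sigma\sqrt k)$. If $I$ is small, Richardson's formula has expected relative error $O(I)$ for every prior. If $I$ is large, any function of these values and of the data is wrong by a large factor, with probability near one, for some model in an explicit family. In the worst case, therefore, extrapolation turns order $p$ into order $p+1/2$ and no more, and saves at most a constant factor in the total number of solver steps. For polynomial regression the same barrier holds, as $\sigma\to0$, on each fixed regular model whose leading solver error is nowhere tangent to the model. On fixed regular models, extrapolating the logarithm avoids the barrier.
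\end{abstract}

KEYWORDS: Bayes factors; Marginal likelihood; Richardson extrapolation; Minimax lower bounds; Runge--Kutta methods.

\section{Introduction}

\subsection{Context and issues}

Capistr\'an, Christen and Donnet \cite{CCD} treat an ODE and its discretization as two competing statistical models. They show that the ratio of the exact marginal likelihood $P(\by)$ to the numerical one $P^h(\by)$ is $1+O(h^p)$ for a solver of order $p$. In their Section 4.2 they draw a consequence: if $P^h(\by)$ is computed at several step sizes and regressed on $h^p$, the intercept estimates $P(\by)$. Exact models can then be compared by Bayes factors although none of them can be solved.

For a fixed noise level this idea seems to have no limit, since each additional term in the regression removes another power of $h$. However, as \cite{CCD} also stress, solver error matters only relative to the noise. The useful question is whether $P(\by)$ can be recovered from runs whose solver errors all exceed the noise, and by how much they may exceed it.

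Later work has mostly followed another route. Christen, Capistr\'an and Moreles \cite{CCM} and Capistr\'an et al.\ \cite{CCDFM} bound the expected deviation of the Bayes factor from one for a single run, which leads to a tolerance of order $\sigma/n$ for the solver error. One of their motivations is a practical objection to extrapolation: by the time it can be carried out, fine runs have already been paid for. Timonen et al.\ \cite{Tim} correct a coarse posterior by importance sampling, which requires calls to a finer solver. In the general theory of extrapolation, Oates et al.\ \cite{Oates} obtain acceleration of arbitrarily high order for smooth functions of the step size. Their bounds involve a norm of the function being extrapolated, which here depends on $\sigma$. We know of no earlier lower bound for the recovery of $P(\by)$ from numerical marginal likelihoods, nor of a guarantee that allows the solver error to be much larger than the noise.

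We give both, for analytic ODEs, explicit Runge--Kutta solvers and known Gaussian noise. In the worst case over models, $K$ runs of comparable step size enlarge the tolerable solver error by a factor of order $\sqrt K$, and no way of combining them does better. Since the grid must contain the observation times, only of order $1/h$ step sizes are coarser than $h$. The condition $h^p\lesssim\sigma/\sqrt n$ for a single run therefore becomes
$$
h^{p+1/2}\lesssim \sigma/\sqrt n .
$$
The total work is not reduced beyond a constant factor, which makes the objection in \cite{CCM} a worst-case theorem.

Several tools are borrowed. The upper bound uses backward error analysis \cite{BG,HLW}. The lower bound uses the classical fact that an entire function of order two can vanish at points spaced like $\sqrt k$, in the setting of Fock spaces \cite{Zhu}, and the inversion of Gaussian smoothing by imaginary noise \cite{Stef}. Our result for inexact marginal likelihoods is related to the logarithmic range of stable extrapolation of entire functions found in \cite{BDM}.

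\subsection{Notation}

The data are
$$
y_i=f(X_\theta(t_i))+\sigma\xi_i,\qquad \xi_i\sim_{i.i.d.}\mathcal N(0,1),\qquad i=1,\dots,n,
$$
where $\sigma$ is known, $f$ is real valued, and
$$
\frac{dX_\theta}{dt}=F(X_\theta,t,\theta),\qquad X_\theta(0)=X_0(\theta).
$$
Time is scaled so that $t_i\in\{0,1,\dots,T\}$, and repeated times are allowed. The parameter $\theta\in\Theta\subset\R^d$ has prior $P_\Theta$. We fix an explicit Runge--Kutta method of order exactly $p\ge1$, satisfying the usual row-sum condition. Step sizes have the form $h=1/N$ with $N$ a positive integer.

Let $G(\theta)=(f(X_\theta(t_i)))_{i\le n}$, and let $G_h(\theta)$ be its numerical counterpart. With $\varphi_\sigma$ the $\mathcal N(0,\sigma^2\mathrm{Id}_n)$ density,
$$
P(\by)=\int\varphi_\sigma(\by-G(\theta))\,P_\Theta(d\theta),\qquad
P^h(\by)=\int\varphi_\sigma(\by-G_h(\theta))\,P_\Theta(d\theta).
$$
In the statements of our results, probabilities and expectations refer to $\by\sim P$. In particular $\E|\widehat P/P-1|=\|\widehat P-P\|_1$, which is twice the criterion used in \cite{CCM}. We write $\varphi$ for the standard normal density on $\R$ and $|\cdot|$ for the Euclidean norm.

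A \emph{design} is a list of step sizes $h_k=1/N_k$ with $h_1<\dots<h_K$. We set
\begin{equation}\label{eq:I}
\eta(h)=\frac{\sqrt n\,h^p}{\sigma},\qquad I=\min_{1\le k\le K}\frac{\eta(h_k)}{\sqrt k}.
\end{equation}
Thus $\eta(h)$ is the scale of the solver error in units of the noise. A \emph{rule} is any measurable, possibly randomized, estimate of $P(\by)$ of the form
$$
\Psi\big(\by,P^{h_1}(\by),\dots,P^{h_K}(\by)\big).
$$
It may depend on $n$, $\sigma$, the design and the solver, but has no other access to the model. Estimating $P(\by)$ within a given factor is equivalent to estimating the Bayes factor $P(\by)/P^{h_1}(\by)$ within that factor.

\medskip
Section~\ref{sec:solvers} collects two facts about solvers. Section~\ref{sec:upper} proves the upper bound, and Section~\ref{sec:lower} proves the matching lower bound and its consequences. Section~\ref{sec:fixed} treats fixed models, including logistic growth. Section~\ref{sec:disc} discusses the scope of the results.

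\section{ODE solvers from an extrapolation point of view}\label{sec:solvers}

\begin{assum}\label{as:an}
There are $\rho,B>0$ such that, for every $\theta$, the solution exists on $[0,T]$ and the following holds on the complex $\rho$-neighbourhood of the curve $\{(X_\theta(t),t):0\le t\le T\}$: the functions $F(\cdot,\cdot,\theta)$ and $f$ are holomorphic, $|F|\le B$ and $|\nabla f|\le B$.
\end{assum}

Only measurability is required in $\theta$. Under this assumption, the constants $C,c,C_0,c_0,N_0$ below depend only on $\rho$, $B$, $T$ and the method. The values of $C$ and $c$ may change from line to line.

The first fact is that the numerical solution is exponentially close to a holomorphic function of the step size.

\begin{lem}\label{lem:bea}
Under Assumption~\ref{as:an} there are $C_0$, $c_0\in(0,1]$ and $N_0$ with the following property. For each integer $M\ge N_0$ and each $\theta$ there is a map $z\mapsto\widetilde G_z(\theta)\in\C^n$, holomorphic on $|z|\le4/M$ and real for real $z$, such that
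\begin{align}
|\widetilde G_z(\theta)-G(\theta)|&\le C_0\sqrt n\,|z|^p, \label{eq:bea1}\\
|G_{1/N}(\theta)-\widetilde G_{1/N}(\theta)|&\le C_0\sqrt n\,M^{-p}e^{-c_0M}\quad\text{for all }N\ge M. \label{eq:bea2}
\end{align}
\end{lem}

\begin{proof}
Append $t$ to the state, so that the system is autonomous. We use the following result of backward error analysis \cite[Section IX.1 and Theorems IX.7.2 and IX.7.5]{HLW}. There are a constant $B_1$, depending only on $\rho$, $B$ and the method, and vector fields $F_j$, $j>p$, which are real on real points, holomorphic on the $\rho/5$-neighbourhood of the curve, and satisfy $|F_j|\le B_1(B_1j)^{j-1}$ there. For each $J$, a Runge--Kutta step of size $z$ differs by $O(z^{J+1})$ from the time-$z$ flow of
$$
\widetilde F_z=F+\sum_{j=p+1}^J z^{j-1}F_j .
$$

Take $J=\lfloor M/(8B_1)\rfloor$. For $|z|\le4/M$ and $j\le J$ we have $B_1j|z|\le1/2$, so
$$
|\widetilde F_z-F|\le B_1\sum_{j>p}(B_1j|z|)^p\,2^{-(j-1-p)}\le C|z|^p .
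$$
By Cauchy's estimate, $\widetilde F_z$ has uniformly bounded derivative on the $\rho/10$-neighbourhood. For large $M$, Gronwall's inequality shows that the solution $\widetilde X_z$ of this field, started at $X_0(\theta)$, stays within $C|z|^p$ of $X_\theta$ on $[0,T]$. It is holomorphic in $z$. Setting $\widetilde G_z=(f(\widetilde X_z(t_i)))_i$ gives \eqref{eq:bea1}.

From any point of the $\rho/20$-neighbourhood, the difference between the Runge--Kutta step and the time-$z$ flow of $\widetilde F_z$ is holomorphic on $|z|\le4/M$ and bounded there by $C|z|$. It vanishes to order $J+1$ at zero. By Schwarz's lemma it is at most $Ch4^{-J}$ at $z=h\le1/M$. The discrete Gronwall inequality over $T/h$ steps gives a global difference of at most $C4^{-J}$, and keeps the numerical solution in that neighbourhood. This implies \eqref{eq:bea2}.
\end{proof}

The second fact is that every method has a test problem on which its error is exactly a multiple of $h^p$. The system is the one classically used to show that the order conditions are necessary \cite{Butcher}.

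\begin{lem}\label{lem:tree}
There are $\kappa\ne0$ and a polynomial vector field $F_*$ on $\R^{p+1}$, not depending on the first coordinate, such that for every initial state and every $h=1/N$ the numerical solution at time $1$ has error exactly $\kappa h^p$ in its first coordinate.
\end{lem}

\begin{proof}
Choose a rooted tree with $p+1$ vertices whose order condition fails. Attach a variable $x_v$ to each vertex, with the root as first coordinate, and set $x_v'=\prod_w x_w$, the product being over the children of $v$. An empty product equals $1$.

Give $h$ weight $1$, and give $x_v$ weight $|v|$, the number of vertices in the subtree rooted at $v$. The $v$-components of the exact step and of the numerical step are weighted homogeneous polynomials in $(x,h)$ of degree $|v|$. Their difference is divisible by $h^{p+1}$. It therefore vanishes unless $v$ is the root, where it equals $\kappa h^{p+1}$ with $\kappa$ independent of $x$. At $x=0$ this constant is the defect in the chosen order condition, so $\kappa\neq0$. The root variable does not enter $F_*$, so the $N$ local errors add up to $\kappa h^p$.
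\end{proof}

For Euler's method the system is $x_1'=x_2$, $x_2'=1$, and $\kappa=-1/2$.

\section{Recovering the exact marginal likelihood}\label{sec:upper}

For distinct positive integers $M_1,\dots,M_m$, polynomial interpolation at the steps $1/M_j$ followed by evaluation at zero has the \emph{Richardson weights}
$$
w_j=\prod_{l\ne j}\frac{M_j}{M_j-M_l},\qquad \sum_jw_j=1 .
$$
If the $M_j$ are at most $N$ and at least $q$ apart, then ordering them gives
\begin{equation}\label{eq:W}
W:=\sum_j|w_j|\le\sum_{j=1}^m\frac{(N/q)^{m-1}}{(j-1)!\,(m-j)!}=\frac{(2N/q)^{m-1}}{(m-1)!}.
\end{equation}

\begin{lem}\label{lem:rich}
Suppose Assumption~\ref{as:an} holds, $M\ge N_0$, and $M_1,\dots,M_m\ge M$. Put $\eta=\eta(1/M)$ and $C_1=4^pC_0$. Then
\begin{equation}\label{eq:rich}
\Big\|\sum_jw_jP^{1/M_j}-P\Big\|_1\le C_1\eta\left(3^{-m}e^{C_1^2\eta^2/2}+We^{-c_0M}\right).
\end{equation}
\end{lem}

\begin{proof}
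By the triangle inequality it suffices to treat a prior concentrated at a single $\theta$. Extend $\varphi_\sigma$ holomorphically. For $b\in\C^n$ and $\xi\sim\mathcal N(0,\mathrm{Id}_n)$, the variable $\exp(b^T\xi-b^Tb/2)$ has mean $1$ and second absolute moment $e^{|b|^2}$. Hence
\begin{equation}\label{eq:shift}
\|\varphi_\sigma(\cdot-\sigma b)-\varphi_\sigma\|_1\le(e^{|b|^2}-1)^{1/2}\le|b|\,e^{|b|^2/2}.
\end{equation}
For real $b$ the left side is also at most $|b|$. By \eqref{eq:bea2}, replacing each $G_{1/M_j}$ by $\widetilde G_{1/M_j}$ therefore costs at most $WC_0\eta e^{-c_0M}$.

Let $D_z(\by)=\varphi_\sigma(\by-\widetilde G_z)-\varphi_\sigma(\by-G)$. Since $D_0=0$, the residue theorem gives
$$
\sum_jw_jD_{1/M_j}(\by)=-\frac1{2\pi i}\oint_{|z|=4/M}\frac{D_z(\by)}{\prod_j(1-M_jz)}\,\frac{dz}z .
$$
On the contour, $|1-M_jz|\ge3$. Also $\|D_z\|_1\le C_1\eta\,e^{C_1^2\eta^2/2}$ by \eqref{eq:bea1} and \eqref{eq:shift}. Integrating over $\by$ finishes the proof.
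\end{proof}

The first term in \eqref{eq:rich} is small once $m$ exceeds a large multiple of $\eta^2$. This is the origin of the square root in \eqref{eq:I}.

\begin{prop}\label{prop:upper}
Suppose Assumption~\ref{as:an} holds. For every design with $N_K\ge N_0$ there is a subset of its steps whose Richardson combination $\widehat P$ satisfies
$$
\E\left|\frac{\widehat P(\by)}{P(\by)}-1\right|\le C\,I\qquad\text{whenever } I\le c .
$$
The subset and the constants do not depend on $n$, $\sigma$, the prior or the data.
\end{prop}

\begin{proof}
Let $k$ maximize $kN_k^{2p}$ and put $M=N_k$, so that $\eta(1/M)=I\sqrt k$. For $k/2\le j\le k$, maximality gives $N_j^{2p}\le2M^{2p}$. Thus at least $\lfloor k/2\rfloor+1$ of the $N_j$ lie in $[M,2M]$. As they are distinct integers, $k\le3M$.

Fix $a\in(0,1/2]$ with $3a\log(8/c_0)\le c_0/4$, and select $m=\lceil ak\rceil$ of these integers. Then $m-1\le3aM$. By \eqref{eq:W} and the inequality $x^j/j!\le e^x$,
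$$
W\le\frac{(4M)^{m-1}}{(m-1)!}\le\Big(\frac8{c_0}\Big)^{m-1}e^{c_0M/2}\le e^{3c_0M/4}.
$$
If $C_1^2I^2\le a$, Lemma~\ref{lem:rich} bounds the error by
$$
C_1I\sqrt k\,\big(e^{-ak/2}+e^{-c_0k/12}\big)\le CI. \qedhere
$$
\end{proof}

We make two remarks.

\medskip
$\bullet$ Use all steps $1/N'$ with $N/2\le N'\le N$, and let $h=1/N$. Then $I$ is of order $\sqrt n\,h^{p+1/2}/\sigma$. So $\widehat P$ can be accurate while the ratio $\eta$ of solver error to noise tends to infinity in every run.

\medskip
$\bullet$ The proof works for each $\theta$ separately. The same weights therefore recover the joint density of $(\theta,\by)$, that is, the unnormalized exact posterior, with the same $L^1$ error.

\section{Lower bounds for arbitrary extrapolation rules}\label{sec:lower}

\subsection{Marginal likelihoods known exactly}

For an increasing real-analytic function $\psi:\R\to\R$, let $\M(\psi)$ be the model with the field $F_*$ of Lemma~\ref{lem:tree}, observation function $f(x)=x_1$, all $n$ observations at time $1$, and
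$$
\theta\sim\mathcal N(0,1),\qquad X_0(\theta)=\Big(\frac{\sigma}{\sqrt n}\,\psi(\theta),0,\dots,0\Big).
$$
These models share their prior and their vector field. They all satisfy Assumption~\ref{as:an} with the same constants, because $F_*$ does not depend on $x_1$.

\begin{prop}\label{prop:lower}
For every $\alpha\in(0,1)$ and $R>1$ there is $A$, depending only on $\alpha$, $R$ and the method, with the following property. For all $n$ and $\sigma$, every design with $I\ge A$ and every rule $\Psi$, there is a model $\M(\psi)$ under which
\begin{equation}\label{eq:fail}
\Pr\big\{R^{-1}\le\Psi/P(\by)\le R\big\}\le\alpha .
\end{equation}
\end{prop}

The proof draws a model at random. Its marginal density is a peak of unknown height plus a faint random background. The coarse runs evaluate this density far from the peak, at points so sparse that the background could have produced the contribution of the peak.

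\begin{proof}
\emph{Reduction.} Let $x_*$ be the exact first coordinate at time $1$ when the initial state is zero. Put $u=\sqrt n(\bar y-x_*)/\sigma$, where $\bar y$ is the sample mean. If $\psi(\theta)$ has density $\nu$, then $u$ has density $Q=\varphi*\nu$. By Lemma~\ref{lem:tree},
$$
P(\by)=D(\by)\,Q(u),\qquad P^{h_k}(\by)=D(\by)\,Q(u-b_k),\qquad b_k=\kappa\,\eta(h_k),
$$
where $D$ is a known positive function of the residuals $y_i-\bar y$. The residuals are independent of $u$ and their law does not involve $\psi$, so we regard them as part of the randomization of the rule. Every positive real-analytic density $\nu$ arises from some $\psi$, by the quantile transformation.

It thus suffices to consider randomized rules that estimate $Q(u)$ from $u\sim Q$ and $V=(Q(u-b_k))_{k\le K}$, where
$$
|b_k|\ge A'\sqrt k,\qquad A'=|\kappa|A .
$$
Let $\pi_*$ be the infimum over $\nu$ of the probability that the estimate is within a factor $R$ of $Q(u)$. Put $\varepsilon=\alpha/9$. We show that $\pi_*\le8\varepsilon$ if $A'$ is large. All auxiliary constants in Steps 1 and 2 depend only on $\varepsilon$ and $R$.

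\medskip
\emph{Step 1: a peak of unknown height.} Let $\ell=2\log(2R)/\varepsilon$ and $S=2e^\ell$. Draw independently $s$ log-uniform on $[2,S]$, $\mu$ uniform on $[-S/\varepsilon,S/\varepsilon]$, and $Z\sim\mathcal N(0,1)$. Write $J=(\mu,s)$. Let $\nu_J$ and $Q_J=\varphi*\nu_J$ be the densities of $\mathcal N(\mu,s^2-1)$ and $\mathcal N(\mu,s^2)$. Put $u=\mu+sZ$, so that $Q_J(u)=\varphi(Z)/s$.

If $\Psi'$ is a function of $u$ and of randomness independent of $(J,u)$, then
\begin{equation}\label{eq:blind}
\Pr\big\{(2R)^{-1}\le\Psi'/Q_J(u)\le2R\big\}\le2\varepsilon .
\end{equation}
Indeed, the total variation distance between the laws of $(s,Z,u)$ and $(s,Z,\mu)$ is at most $\varepsilon\,\E|sZ|/(2S)\le\varepsilon$. If $\Psi'$ is given $\mu$ in place of $u$, then $(\Psi',Z)$ is independent of $s$. The event then confines $\log s$ to an interval of length $2\log(2R)$, which has probability at most $\varepsilon$.

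\medskip
\emph{Step 2: a random background.} Choose $\frac14-S^{-2}<\gamma<\gamma'<\frac14$ and put $\beta=(\frac14-\gamma')/2$. Let $\zeta_0,\zeta_1,\dots$ be independent standard normal variables, independent of $(J,u)$. For a constant $\tau>0$ to be chosen, define
$$
g(z)=\tau e^{-z^2/8}\sum_{j\ge0}\zeta_j\frac{\gamma^{j/2}z^j}{\sqrt{j!}} .
$$
The variable $\Xi=(\sum_j\zeta_j^2(\gamma/\gamma')^j)^{1/2}$ is almost surely finite. By Cauchy--Schwarz, $g$ is entire and
$$
|g(x+iv)|\le\tau\Xi\,e^{-\beta x^2+v^2/4}.
$$
Hence $r(x)=\int g(x+iv)\varphi(v)\,dv$ is real valued and real-analytic, with $|r(x)|\le\sqrt2\,\tau\Xi\,e^{-\beta x^2}$. The mean value property and the rotation invariance of the planar Gaussian law give $\varphi*r=g$.

Let $\nu_0(x)=\sqrt{\beta/\pi}\,e^{-\beta x^2}$ and $Q_0=\varphi*\nu_0$. Choose $\tau$ so small that the event $\mathcal E=\{|r|\le\varepsilon\nu_0/2\text{ on }\R\}$ has probability at least $1-\varepsilon$. Put $m(g)=1+\int_\R g=1+\int_\R r$, which is almost surely nonzero, and
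$$
\nu=\frac{(1-\varepsilon)\nu_J+\varepsilon\nu_0+r}{m(g)},\qquad
Q=\varphi*\nu=\frac{(1-\varepsilon)Q_J+\varepsilon Q_0+g}{m(g)} .
$$
On $\mathcal E$, the function $\nu$ is a positive real-analytic probability density, $|m(g)-1|\le\varepsilon/2$, and $Q\ge(1-2\varepsilon)Q_J\ge Q_J/2$. Consequently $Q$ and $Q_J$ are within $2\varepsilon$ in total variation, and the set $\{Q>2Q_J\}$ has $Q_J$-probability at most $2\varepsilon$.

Give the rule the variable $u\sim Q_J$ of Step 1 and the vector $V=(Q(u-b_k))_k$, letting it return zero on inputs where it is undefined. We lose $\varepsilon$ for $\mathcal E^c$, $2\varepsilon$ for the change in the law of $u$, and $2\varepsilon$ for the change of target from $Q(u)$ to $Q_J(u)$. Thus
\begin{equation}\label{eq:success}
\Pr\big\{(2R)^{-1}\le\Psi(u,V)/Q_J(u)\le2R\big\}\ge\pi_*-5\varepsilon .
\end{equation}

\medskip
\emph{Step 3: the background hides the peak.} Define
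$$
V'(g,u)=\left(\frac{(\varepsilon Q_0+g)(u-b_k)}{m(g)}\right)_{k\le K}.
$$
We compare the conditional laws of $V$ and $V'$ given $(J,u)$. Fix $(J,u)$ and put
$$
\Pi(z)=\prod_{k=1}^K\Big(1-\frac{(z-u)^4}{b_k^4}\Big),\qquad
\Delta(z)=e^{\pi|z-u|^2/A'^2}-1 .
$$
For $x>0$ we have $\prod_{k\ge1}(1+x^2/k^2)=\sinh(\pi x)/(\pi x)\le e^{\pi x}$. Since $b_k^4\ge A'^4k^2$, it follows that $|\Pi-1|\le\Delta$ on $\C$. The number $\bar\Delta=\int_\R Q_J\Delta$ tends to zero as $A'\to\infty$. Once $\bar\Delta\le1/2$, the entire function
$$
H=Q_J\Big(1-\frac{\Pi}{\int_\R Q_J\Pi}\Big)
$$
satisfies
$$
\int_\R H=0,\qquad H(u-b_k)=Q_J(u-b_k)\ \text{ for all }k,\qquad |H|\le2|Q_J|(\bar\Delta+\Delta).
$$
The first two properties give the identity
\begin{equation}\label{eq:hide}
V=V'\big(g+(1-\varepsilon)H,\,u\big).
\end{equation}

Expand $H(z)e^{z^2/8}=\sum_ja_j\gamma^{j/2}z^j/\sqrt{j!}$, with real coefficients $a_j$. Because $s\ge2$, we have $|Q_J(z)e^{z^2/8}|^2\le\exp\{(\frac14-s^{-2})|z|^2+|\mu||z|\}$. Orthogonality of the monomials gives, with $d^2z$ the area measure,
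\begin{align*}
\sum_ja_j^2&=\frac\gamma\pi\int_\C|H(z)e^{z^2/8}|^2e^{-\gamma|z|^2}\,d^2z\\
&\le\frac{4\gamma}\pi\int_\C(\bar\Delta+\Delta(z))^2\,e^{-(\gamma-1/4+s^{-2})|z|^2+|\mu||z|}\,d^2z=:\omega^2 .
\end{align*}
Set $\omega=\infty$ if $\bar\Delta>1/2$. The quantity $\omega$ depends on $(J,u)$ and $A'$, but not otherwise on the design. Since $\gamma-\frac14+s^{-2}>0$, dominated convergence shows that $\omega\to0$ as $A'\to\infty$, for each $(J,u)$.

Adding $(1-\varepsilon)H$ to $g$ translates the Gaussian sequence $(\zeta_j)$ by $((1-\varepsilon)a_j/\tau)$. By the Cameron--Martin formula, this changes its law by at most $\omega/\tau$ in total variation. By \eqref{eq:hide}, the laws of $(J,u,V)$ and $(J,u,V'(g,u))$ are therefore within $\E\min(1,\omega/\tau)$. This is at most $\varepsilon$ for all $A'$ above a threshold depending only on $\varepsilon$ and $R$.

Finally, \eqref{eq:blind} applies to $\Psi'=\Psi(u,V'(g,u))$, because $g$ is independent of $(J,u)$. With \eqref{eq:success} we obtain $\pi_*-6\varepsilon\le2\varepsilon$.
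\end{proof}

To state the consequences, fix $\rho$ and $T\geq1$, and take $B$ large enough for the models $\M(\psi)$. Fix also $\epsilon\in(0,1/2)$. Call a design with $N_K\ge N_0$ \emph{adequate} for $(n,\sigma)$ if some rule has relative error at most $\epsilon$, with probability at least $1-\epsilon$, on every model satisfying Assumption~\ref{as:an} with these constants.

\begin{cor}\label{cor:main}
There are constants $0<A_0<A_1$, independent of $n$, $\sigma$ and the design, such that a design with $N_K\ge N_0$ is adequate if $I\le A_0$ and is not adequate if $I\ge A_1$. For large $\sqrt n/\sigma$, the following hold up to constant factors.
\begin{enumerate}
\item[(i)] The largest value of the finest step $h_1$ among adequate designs is $(\sigma/\sqrt n)^{1/(p+1/2)}$.
\item[(ii)] If $K$ is bounded, or the steps are obtained by successive halving, that value is $(\sigma/\sqrt n)^{1/p}$.
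\item[(iii)] The smallest total $N_1+\dots+N_K$ among adequate designs is $(\sqrt n/\sigma)^{1/p}$, and a single run attains it.
\end{enumerate}
\end{cor}

\begin{proof}
The first assertion follows from Proposition~\ref{prop:upper} with Markov's inequality, and from Proposition~\ref{prop:lower} with $R=2$ and $\alpha=1/4$.

For (i), $K\le N_1$ gives $I\ge\sqrt n\,h_1^{p+1/2}/\sigma$. The first remark after Proposition~\ref{prop:upper} gives a design attaining this order. For (ii), $\eta(h_1)/\sqrt K\le I\le\eta(h_1)$, and $I=\eta(h_1)$ under halving. For (iii), let $k$ attain the minimum in \eqref{eq:I}. Then
$$
\sum_jN_j\ge kN_k\ge(\sqrt k\,N_k^p)^{1/p}=\Big(\frac{\sqrt n}{\sigma I}\Big)^{1/p},
$$
with equality when $K=1$.
\end{proof}

\subsection{Marginal likelihoods known approximately}

In practice $P^h(\by)$ is itself estimated; in \cite{CCD} it comes from MCMC output. We model this by giving the rule numbers $\widehat P_k$ about which it is only known that
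\begin{equation}\label{eq:noisy}
|\widehat P_k-P^{h_k}(\by)|\le\delta\,P^{h_k}(\by),\qquad 0<\delta\le1/2 .
\end{equation}
The gain in tolerable solver error is then also limited to order $\sqrt{\log(1/\delta)}$.

\begin{prop}\label{prop:noisy}
Let $h=1/N$ and $\Lambda=\min\{N,\log(1/\delta)\}$.
\begin{enumerate}
\item[(a)] Suppose Assumption~\ref{as:an} holds, $N\ge2N_0$ and $\eta(h)\le c\sqrt\Lambda$. There are steps in $[h,3h]$ whose Richardson combination, applied to any numbers satisfying \eqref{eq:noisy}, has expected relative error at most $C(\eta(h)/\sqrt\Lambda+\sqrt\delta)$.
\item[(b)] For every $\alpha\in(0,1)$ and $R>1$ there is $A$, depending only on these and the method, such that the following holds if $\eta(h)\ge A\sqrt\Lambda$. For every design with finest step $h$ and every rule, there are a model $\M(\psi)$ and numbers $\widehat P_k(\by)$ satisfying \eqref{eq:noisy} for which \eqref{eq:fail} holds.
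\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $M=\lfloor N/2\rfloor$, so that $\Lambda\le3M$ and $\eta(1/M)\le3^p\eta(h)$. Put $a=c_0/(6\log(8e))$, $m=\lceil a\Lambda\rceil\le M$ and $q=\lfloor M/m\rfloor\ge M/(2m)$. Use the integers $M+jq$ for $0\le j<m$. By \eqref{eq:W},
$$
W\le\frac{(8m)^{m-1}}{(m-1)!}\le(8e)^m\le8e\cdot e^{c_0\Lambda/6}.
$$
The errors in \eqref{eq:noisy} contribute at most $W\delta\le8e\sqrt\delta$. For small $c$, Lemma~\ref{lem:rich} bounds the remaining error by $C\eta(h)(e^{-a\Lambda/2}+e^{-c_0\Lambda/6})\le C\eta(h)/\sqrt\Lambda$.

(b) If $\Lambda=N$, then $I\ge A$ and Proposition~\ref{prop:lower} applies. Otherwise $\Lambda=\log(1/\delta)\ge\log2$. Keep the reduction and Step 1 of that proof, now with $|b_k|\ge A'\sqrt\Lambda$. Take $g=0$ and let $\nu_0$ be the $\mathcal N(0,4S^2-1)$ density, so that $Q=(1-\varepsilon)Q_J+\varepsilon Q_0$. The inequality $(x-\mu)^2\ge x^2/2-\mu^2$ gives
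$$
Q_J(x)/Q_0(x)\le C'e^{-x^2/(8S^2)},
$$
with $C'$ depending only on $\varepsilon$ and $R$.

For large $A'$ the event $|u|\le A'\sqrt\Lambda/2$ has probability at least $1-\varepsilon$. On this event the ratio above, at each point $u-b_k$, is at most $C'\delta^{A'^2/(32S^2)}\le\varepsilon\delta$. The numbers $D(\by)\,\varepsilon Q_0(u-b_k)$ therefore satisfy \eqref{eq:noisy}. Report them on this event, and report the exact values otherwise. Inequality \eqref{eq:success} holds as before for the reported values. Outside an event of probability $\varepsilon$ they do not involve $J$, so \eqref{eq:blind} again gives $\pi_*\le8\varepsilon$.
\end{proof}

\section{Fixed models and an example}\label{sec:fixed}

The model in Proposition~\ref{prop:lower} depends on the rule, on the design and on $\sigma/\sqrt n$. We now fix the model and $n$, and let $\sigma$ be small.

\begin{assum}[regular model]\label{as:reg}
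The set $\Theta$ is a compact box, and the prior has a continuous positive density on it. The solutions exist on $[0,T]$, and $F$, $f$ and $X_0$ are $C^\infty$ in all their arguments. The map $G$ is injective, and its derivative $DG$ has rank $d$ everywhere.
\end{assum}

The asymptotic expansion of the global error \cite[Theorem II.8.1]{HNW}, applied with $\theta$ appended to the state, then gives for each $m$
\begin{equation}\label{eq:expand}
G_h(\theta)=G(\theta)+\sum_{p\le j<m}h^je_j(\theta)+O(h^m),
\end{equation}
uniformly on $\Theta$, with smooth coefficients $e_j$.

\subsection{Polynomial regression}

A \emph{polynomial regression estimate} is the intercept of a least squares fit of the values $P^{h_k}(\by)$ on the $m$ functions $1,h^r,h^{r+1},\dots,h^{r+m-2}$. Here $r\ge1$ and $1\le m\le K$ are integers, and the fit may use any positive weights. The proposal of \cite{CCD} has $r=p$ and $m=2$. The estimate in Proposition~\ref{prop:upper} has $r=1$ and interpolates a subset of the design.

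\begin{prop}\label{prop:fixed}
Suppose Assumption~\ref{as:reg} holds and $e_p(\theta)$ lies outside the range of $DG(\theta)$ for every $\theta$. There are $c>0$ and $N_*$, depending on the model and the method, such that the following holds whenever $h=1/N\le1/N_*$ and $\sigma^2\le c\,h^{2p+1}$. With probability at least $1-2^{1+n/2}e^{-ch^{2p}/\sigma^2}$, all polynomial regression estimates based on steps in $[h,1/N_*]$ simultaneously satisfy
$$
|\widehat P(\by)|\le e^{-ch^{2p}/\sigma^2}\,P(\by).
$$
\end{prop}

\begin{proof}
We first bound the regression weights. Consider interpolation by the given $m$ functions at steps $1/M_1,\dots,1/M_m$; it is uniquely solvable by Descartes' rule of signs. The Richardson weights annihilate $h,\dots,h^{m-1}$, so the intercept has weights
$$
v_j=\frac{w_jM_j^{r-1}}{\sum_lw_lM_l^{r-1}} .
$$
The denominator is the divided difference of $x^{m+r-2}$ at $M_1,\dots,M_m$. This is the complete homogeneous symmetric polynomial of degree $r-1$ in these numbers, and so is at least $M_j^{r-1}$. Hence $|v_j|\le|w_j|\le e^{2N}$ by \eqref{eq:W}. By Cramer's rule and the Cauchy--Binet formula, a least squares intercept is a convex combination of the intercepts of interpolants through $m$ of the points. Every estimate under consideration therefore satisfies
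$$
|\widehat P|\le U:=e^{2N}\sum_{N'=N_*}^NP^{1/N'} .
$$

Next, there are $b>0$ and $N_*$ such that
\begin{equation}\label{eq:sep}
|G_{h'}(\theta')-G(\theta)|\ge2b\,h'^p\qquad\text{for all }\theta,\theta'\in\Theta,\ h'\le1/N_* .
\end{equation}
Otherwise $G(\theta')-G(\theta)+h'^pe_p(\theta')=o(h'^p)$ along a sequence with $h'\to0$. By compactness and injectivity, $\theta$ and $\theta'$ have a common limit $\theta_*$ along a subsequence. The rank condition gives $\theta'-\theta=O(h'^p)$. Dividing by $h'^p$ puts $e_p(\theta_*)$ in the range of $DG(\theta_*)$, a contradiction.

Put $c=b^2/24$ and $x=h^{2p}/\sigma^2$, so that $N\le cx$ by hypothesis. Let $\mathcal T$ be the set of $\by$ within distance $bh^p$ of $G(\Theta)$. By \eqref{eq:sep}, both $\int_{\mathcal T^c}P$ and each $\int_{\mathcal T}P^{1/N'}$ are at most
$$
\Pr\{\sigma|\xi|\ge bh^p\}\le2^{n/2}e^{-b^2x/4}=2^{n/2}e^{-6cx}.
$$
Thus $\E[\mathbf 1_{\mathcal T}U/P]\le Ne^{2N}2^{n/2}e^{-6cx}\le2^{n/2}e^{-3cx}$. By Markov's inequality, $U>e^{-cx}P$ has probability at most $2^{n/2}(e^{-6cx}+e^{-2cx})$.
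\end{proof}

Under the hypothesis $\sigma^2\le ch^{2p+1}$, the exponent $h^{2p}/\sigma^2$ tends to infinity as $\sigma\to0$. The regression then misses almost all of $P(\by)$, even if its degree, weights and steps are chosen after seeing the values. If the model also satisfies Assumption~\ref{as:an}, Propositions~\ref{prop:upper} and~\ref{prop:fixed} together show that the threshold for polynomial regression on that particular model is $h\asymp\sigma^{1/(p+1/2)}$.

\subsection{Logistic growth}

Consider the first example of \cite{CCD}: $X'=\lambda F_0(X)$ with $F_0(x)=x(\bar X-x)$ and $f(x)=x$, where $0<X_0<\bar X$ are known. Restrict the prior of $\lambda$ to a compact interval in $(0,\infty)$. Suppose there are at least $p+1$ distinct positive observation times, as there are in \cite{CCD}. Assumptions~\ref{as:an} and~\ref{as:reg} then hold. We check the remaining condition of Proposition~\ref{prop:fixed} for the Euler, midpoint, Heun and classical fourth order methods.

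The coefficient of $(\lambda h)^{p+1}$ in the local error is a polynomial in $x$ of degree at most $p+2$ that vanishes at both equilibria. Write it as $F_0(x)q(x)$. Its coefficient of $x^{p+2}$ is, up to sign, the error constant for $X'=X^2$ at $X=1$. For that problem, the coefficient of $h^{p+1}$ in one step of the four methods is $0$, $1/4$, $1/2$ and $23/24$ respectively, while the exact coefficient is $1$. So $q$ has degree exactly $p$.

The variational equation gives
$$
e_p(\lambda)_i=\lambda^{p+1}F_0(X(t_i))\int_0^{t_i}q(X(t))\,dt,\qquad
\partial_\lambda G(\lambda)_i=t_i\,F_0(X(t_i)).
$$
If the first vector were a multiple of the second, then for some constant $a$ the integral $\int_0^t(q(X)-a)$ would vanish at zero and at each observation time. Since $X$ is strictly increasing, Rolle's theorem would give $p+1$ distinct roots of $q-a$, which is impossible. The threshold $h\asymp\sigma^{1/(p+1/2)}$ therefore holds for polynomial regression in this example. For the fourth order method it is $\sigma^{2/9}$.

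\subsection{Extrapolating the logarithm}

On a fixed regular model, a nonlinear rule does much better.

\begin{prop}\label{prop:log}
Suppose Assumption~\ref{as:reg} holds. Fix $m\ge1$, and let $w_1,\dots,w_m$ be the Richardson weights of the integers $1,\dots,m$. If $\sigma\to0$ and $h^m/\sigma^2\to0$, then
$$
\sum_{j=1}^mw_j\log P^{h/j}(\by)-\log P(\by)\longrightarrow0\quad\text{in probability}.
$$
\end{prop}

\begin{proof}
Write $\by=G(\theta_0)+\sigma\xi$. It suffices to prove convergence for each fixed $\xi$ and each fixed $\theta_0$ in the interior of $\Theta$. Let $\bar G_h$ be the polynomial part of \eqref{eq:expand}. Replacing $G_{h/j}$ by $\bar G_{h/j}$ changes $\log P^{h/j}(\by)$ by $O(h^m/\sigma^2)=o(1)$.

For $(\by,h')$ near $(G(\theta_0),0)$, injectivity, the rank condition and the implicit function theorem show that $|\by-\bar G_{h'}(\theta)|^2/2$ has a unique minimizer in $\theta$. This minimizer is nondegenerate, and the minimum $\mathcal S(\by,h')$ is smooth. Laplace's method gives, for $h'\in\{0,h/m,\dots,h/2,h\}$ and with $P^0=P$,
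$$
\log P^{h'}(\by)=-\mathcal S(\by,h')/\sigma^2+(d-n)\log\sigma+c(\theta_0)+o(1),
$$
where $c(\theta_0)$ does not depend on $h'$. Now $\sum_jw_j=1$, and Taylor's formula gives $\sum_jw_j\mathcal S(\by,h/j)-\mathcal S(\by,0)=O(h^m)$.
\end{proof}

For any $a>0$, steps of order $\sigma^a$ thus suffice once $m>2/a$. This also shows that the family in Proposition~\ref{prop:lower} cannot be replaced by a regular model held fixed as $\sigma\to0$.

\section{Discussion}\label{sec:disc}

The results give three conclusions about the extrapolation proposed in \cite{CCD}. First, in its higher degree form it works beyond the range in which the solver error is below the noise, for every prior and without identifiability. Second, the worst-case gain is exactly half an order in the finest step. Obtaining it takes of order $1/h$ runs with exponentially accurate marginal likelihoods, and it does not lower the order of the total number of solver steps. Third, for a fixed regular model with small noise, the logarithm of the marginal likelihood is a far better quantity to extrapolate than the marginal likelihood itself.

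The lower bounds concern rules that see only the data and the numerical marginal likelihoods. They do not apply to methods that reopen the solver, such as importance sampling with a finer step or extrapolation of the trajectories. The models in Proposition~\ref{prop:lower} have prior spread proportional to the standard error $\sigma/\sqrt n$, so Laplace's approximation need not be accurate for them. The errors in Proposition~\ref{prop:noisy}(b) are worst-case errors within the stated tolerance, not independent Monte Carlo errors.

We have not optimized the constants, and we do not know whether success changes to failure at a sharp value of $I$. Unknown noise levels and adaptive step sizes are not covered.

\end{document}
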